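# To Hoard and to Gain: Cornering the Currency in Symmetric Karma Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In karma auctions, users bid an artificial currency whose payments are redistributed, so that its total supply never changes. Berriaud et al. showed that *adaptive karma pacing* is an approximate Nash equilibrium in large populations, under a hitting time assumption that they attributed to their proof technique. We show that this assumption cannot be removed, and we locate the horizon at which the equilibrium breaks down. We consider $N$ users with equal endowments $k_1$ and i.i.d. valuations of bounded density, matched uniformly to $\Theta(N)$ parallel auctions over $T$ steps. We prove that:

a) against any strategies that bid at least the smaller of the budget and $1/\overline\mu$ times the valuation, one user bidding a tiny fixed multiple of its valuation beats the first-best per-capita utility by a constant independent of $N$, once $N$ is large and $T\ge CN(N+\overline\mu k_1)$;

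b) for scarce resources and suitable valuations, this deviation multiplies the user's utility by at least $e/(e-1)-o(1)$;

c) for adaptive karma pacing with common parameters, fixed multiplier bounds, step size $o(1/N)$ and $3N\log N\le k_1=o(T)$, the critical horizon is of order exactly $Nk_1$; and

d) bids proportional to the remaining budget, with a rate $o(1/N)$, form an approximate equilibrium at all sufficiently long horizons.

## 1 Introduction

Karma mechanisms allocate public resources without money. Users bid karma for access, and the payments are returned to the population. An attraction of this design is that one initial endowment can sustain the mechanism indefinitely [2, 3].

Berriaud, Elokda, Jalota, Frazzoli, Pavone and Dörfler [2] studied how users can learn to bid in such a mechanism. Building on Balseiro and Gur [1], they introduced adaptive karma pacing, denoted by $K$. Their Theorem 4.3 states that $K$ is an approximate Nash equilibrium when there are many parallel auctions. The reasoning is that two given users rarely meet, so no single user has much influence on what the others learn. The theorem assumes that pacing multipliers stay within their bounds for almost the whole horizon, and relaxing such assumptions is proposed as future work [2, Section 5].

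The conservation of karma, however, gives a small user a second kind of influence. Whatever it saves is taken out of circulation. This effect is of order $1/N$ per step, but it accumulates whether or not users ever meet. After about $Nk_1$ steps, one user can have absorbed much of the supply.

It is not evident that doing so pays. Karma has no outside value, and the hoarder's income falls together with prices. We show that it does pay, for every valuation distribution in our model.

### 1.1 Contribution

We work in the symmetric case of the parallel auction model of [2], with equal endowments, identically distributed valuations and uniform matching.

- **A lower bound for all anchored strategies (Theorem 1).** Call a strategy *anchored* if it always bids at least $\min\{v/\overline\mu,k\}$ for valuation $v$ and budget $k$. This includes $K$ with any step size rule. For large $N$ and $T\ge CN(N+\overline\mu k_1)$, every anchored profile has a Nash gap bounded below by a constant independent of $N$.

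- **The size of the gain (Theorem 2).** Over such horizons, and when the resource is scarce, the hoarder nearly obtains its *ideal utility*. This is what it would get by choosing freely when to use its share. In an explicit example, its utility increases by about 58% or more.

- **Matching upper bounds (Theorems 3 and 4).** For $T\le cNk_1$, the Nash gap of $K$ with common parameters is $O(1/N+N\epsilon+k_1/T+N^2e^{-k_1/N})$, where $\epsilon$ is the step size. No monotonicity or hitting time assumption is needed. The unanchored rule $b=\epsilon kv$ has gap $O(1/N+N\epsilon+1/(\epsilon T))$ for every $T$.

The main difficulty is that a drained economy is far from the stationary point of the learning dynamics, and we have no description of its evolution. We avoid needing one. A one-step identity shows that any distortion of the bid distribution benefits a linear bidder. We then show that an anchored population cannot remain undistorted for two consecutive steps.

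Section 2 gives the model and Section 3 derives the deviation. Section 4 states the results, which Section 5 discusses. Related work and all proofs are in the appendix.

## 2 Problem Setup

### 2.1 Notation

We write $x^+=\max\{x,0\}$, $\varphi_r(s)=e^{-s}s^r/r!$ and $\psi(s)=\sum_{r>\gamma}\varphi_r(s)$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the primitives $(F,n,\gamma)$ defined below. "Large $N$" means that $N$ exceeds such a constant.

### 2.2 Setting

There are $N\ge2$ agents and $M\ge2$ auctions, each with $\gamma\ge1$ units of the resource. The load $n=N/M$ is fixed as $N$ grows, and $q=\gamma/n$ is the supply per agent. Every agent starts with budget $k_1>0$.

At each step $t\le T$, agent $j$ observes a valuation $v_{j,t}$, drawn independently from a distribution $F$ on $[0,1]$ with density at most $\overline\nu$. We normalize the top of the support to be $1$ and write $\overline F=1-F$. The agent places a bid $b_{j,t}\in[0,k_{j,t}]$ and is assigned to an auction independently and uniformly at random.

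In auction $m$, the $\gamma$ highest bidders win, with ties broken at random. They pay the $(\gamma+1)$-th highest bid $p_{m,t}$, which is zero if there is no such bid. Let $z_{j,t}$ be the payment of agent $j$. Payments are redistributed uniformly:

$$g_t=\frac{\gamma}{N}\sum_m p_{m,t}=\frac1N\sum_j z_{j,t},\qquad k_{j,t+1}=k_{j,t}-z_{j,t}+g_t .$$

The utility $u_{j,t}$ equals $v_{j,t}$ if $j$ wins and $0$ otherwise. The cost in [2] is $v_{j,t}-\Delta u_{j,t}$, and we take $\Delta=1$. Other values of $\Delta$ rescale multipliers, step sizes and Nash gaps.

For a strategy profile $\boldsymbol\beta$, the average utility and the *Nash gap* are

$$\mathcal U_i^{\boldsymbol\beta}=\frac1T\,\mathbb E\sum_{t=1}^T u_{i,t},\qquad \mathrm{Gap}(\boldsymbol\beta)=\max_i\ \sup_{\beta_i'}\Big(\mathcal U_i^{\beta_i',\boldsymbol\beta_{-i}}-\mathcal U_i^{\boldsymbol\beta}\Big).$$

Strategies may depend on the complete history before step $t$, the agent's current valuation, and private randomness. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on this history. Under $\mathbb P_t$, the bids are independent.

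Let $U_N$ be the *first-best utility*: the expected utility per agent and step when every auction goes to its highest valuations. Under any strategies,

$$\sum_j\mathbb E_t[u_{j,t}]\le NU_N. \tag{1}$$

**Adaptive karma pacing.** Strategy $K$ has parameters $\epsilon>0$ and $0<\underline\mu\le\mu_1\le\overline\mu$. It updates a multiplier by $\mu_{j,t+1}=\mu_{j,t}+\epsilon(z_{j,t}-g_t)$, and projects it onto $[\underline\mu,\overline\mu]$ when bidding. The updates telescope, so

$$b_{j,t}=\min\Big\{\frac{v_{j,t}}{\mu(k_{j,t})},\,k_{j,t}\Big\},\qquad \mu(k)=\min\big\{\overline\mu,\ \max\{\underline\mu,\ \mu_1+\epsilon(k_1-k)\}\big\}.$$

We write $\boldsymbol K$ for the profile in which all agents use $K$ with the same parameters.

**Definition (Anchored Strategy).** A strategy is *$\overline\mu$-anchored* if $b_{j,t}\ge\min\{v_{j,t}/\overline\mu,\ k_{j,t}\}$ after every history.

Any pacing rule whose multiplier is capped at $\overline\mu$ is anchored, however the multiplier is updated.

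## 3 Derivation of the Hoarding Strategy

**The value of a linear bid.** Suppose agent $j$ bids $av_{j,t}$ at step $t$, so that it values one unit of karma at $1/a$. Let

$$g_t^{[x]}=\frac\gamma N\sum_m\min\{p_{m,t},x\}\le\min\{g_t,x\}$$

be the gain computed with prices truncated at $x$. For $R\in\{1,2\}$, define the *Lagrangian utility*

$$\Lambda_{j,t}(a,R)=\mathbb E_t\Big[u_{j,t}+\frac{g_t^{[Ra]}-z_{j,t}}{a}\Big].$$

We describe the competition by

$$S_{l,t}(x)=\mathbb P_t(b_{l,t}>x),\qquad s_t(x)=\frac1M\sum_{l=1}^N S_{l,t}(x),\qquad \sigma(y)=n\overline F(y).$$

Thus $s_t(x)$ is the expected number of bids above $x$ in one auction. If everybody bids $av$, then $s_t(ay)=\sigma(y)$. We measure departures from this case by

$$B(s,\sigma)=\frac1n\int_\sigma^s(r-\sigma)\,\varphi_{\gamma-1}(r)\,dr\ \ge 0.$$

**Lemma 1 (Distortion Identity).** *If agent $j$ bids $av_{j,t}$ at step $t$, where $a>0$ is determined by the history, then*

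$$\Big|\Lambda_{j,t}(a,R)-U_N-\int_0^R B\big(s_t(ay),\sigma(y)\big)\,dy\Big|\le\frac{C}{N^2}\sum_{l\ne j}\int_0^R\big|S_{l,t}(ay)-\overline F(y)\big|\,dy .$$

The right-hand side is $O(1/N)$. Up to this error, the efficient symmetric outcome is therefore the *worst* environment for a linear bidder.

**Hoarding.** The Lagrangian counts saved karma as utility, although karma left at the end is worthless. An agent cannot save more than the total supply $Nk_1$, however. Over a long horizon, almost all Lagrangian utility must therefore be real utility. This suggests the following strategy.

> **Algorithm 1: Hoarding $H$**
>
> **Input:** $N$, $T$, $k_1$, and a tolerance $\eta\in(0,1)$.
>
> **Initialize:** $a=Nk_1/(\eta T)$.
>
> **For** $t=1,\dots,T$: observe $v_{i,t}$ and bid $\min\{av_{i,t},\,k_{i,t}\}$.

The strategy uses no information about the play of other agents. To deny the hoarder a profit, the others would have to reproduce the valuation distribution at the tiny scale $a$. Anchored agents can bid that low only when their budgets bind or their valuations are tiny.

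## 4 Analysis of Hoarding

### 4.1 Lower Bound against Anchored Strategies

**Theorem 1 (Hoarding Beats the First Best).** *There exist $c,C>0$ and $\eta\in(0,1)$, depending only on $(F,n,\gamma)$, such that the following holds for $N\ge C$ and $T\ge CN(N+\overline\mu k_1)$. If all agents other than $i$ follow $\overline\mu$-anchored strategies, then*

$$\mathcal U_i^{H,\boldsymbol\beta_{-i}}\ge U_N+c .$$

*Consequently, every $\overline\mu$-anchored profile has $\mathrm{Gap}(\boldsymbol\beta)\ge c$.*

The proof is in Appendix B.3. Suppose that at some step the bids are distributed almost like $av$. Then a constant fraction of agents hold nearly $a$ or more, and the gain is a constant multiple of $a$. Some of these agents pay nothing, so their budgets rise well above $a$. Being anchored, they then bid above $a$, which distorts the next step.

Theorem 1 applies to $\boldsymbol K$ with fixed multiplier bounds in two natural regimes:

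- $N$ is large but fixed, $T\to\infty$ and $k_1=o(T)$. This is the limit used to define approximate equilibria in [2, Section 2].
- $\epsilon=T^{-1/2}$ and $k_1=\Theta(\sqrt T)$. Here the condition $N\epsilon\to0$, which [2] requires for equilibrium, itself puts $T$ above our threshold.

### 4.2 Size of the Gain under Scarcity

The constant in Theorem 1 can be small. For scarce resources we obtain an explicit bound in terms of the *ideal utility* [6],

$$V=\int_0^1\min\{\overline F(y),q\}\,dy .$$

This is the utility from winning exactly when the valuation is in its top $q$-quantile.

**Theorem 2 (Hoarding Nearly Attains the Ideal Utility).** *Let $n\ge125(\gamma+1)^3$. There exist $C$ and $\eta$, depending only on $(F,n,\gamma)$, such that for $N\ge C$, $T\ge CN(N+\overline\mu k_1)$ and all $\overline\mu$-anchored opponents,*

$$\mathcal U_i^{H,\boldsymbol\beta_{-i}}\ge V-5(\gamma+1)\,n^{-1/3}q .$$

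The proof, in Appendix B.4, shows that prices in the drained economy rarely rise much above an upper quantile of the budgets. They also rarely fall below that quantile within the range of the hoarder's bids.

**Example.** Let $\gamma=1$. Let valuations be uniform on $[1-1/n,1]$ with probability $1/n$, uniform on $[0,1]$ with probability $n^{-2}$, and uniform on $[0,n^{-2}]$ otherwise. Then both $nV$ and $n\mathbb E[v]$ equal $1+O(1/n)$. The expected highest valuation in an auction is

$$nU_N\le1-(1-1/N)^N+1/n+n^{-2}=1-1/e+O(1/n).$$

Under $\boldsymbol K$ every agent gets at most $U_N$, by (1) and symmetry. For $N$ and $T$ as in Theorem 2, hoarding therefore multiplies the agent's utility by at least $e/(e-1)-O(n^{-1/3})$. It reduces the agent's cost $\mathbb E[v]-\mathcal U_i$ to an $O(n^{-1/3})$ fraction of its cost under $\boldsymbol K$.

### 4.3 Tightness

We now show that both the long horizon and the anchoring are needed in Theorem 1. When the opponents of $i$ follow $K$, let $\tau$ be the first step at which one of them has a budget below $1/\underline\mu$. Let $\zeta=\mathbb E[(T+1-\tau)^+]/T$, which depends on the strategy of $i$.

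**Theorem 3 (Equilibrium below the Critical Horizon).** *There exist $c,C>0$, depending only on $(F,n,\gamma,\underline\mu,\overline\mu)$, such that every strategy $\beta_i$ satisfies*

$$\mathcal U_i^{\beta_i,\boldsymbol K_{-i}}\le U_N+C\Big(\frac1N+N\epsilon+\frac{k_1}{T}\Big)+\zeta .$$

*Moreover, if $T\le cNk_1$, then*

$$\mathrm{Gap}(\boldsymbol K)\le C\Big(\frac1N+N\epsilon+\frac{k_1}T+N^2e^{-k_1/N}\Big).$$

In symmetric markets, this replaces the terms $N^{-1/2}$ and $\sqrt{N\epsilon}$ in [2, Theorem 4.3] by their squares. Together with Theorem 1, it determines the order of the critical horizon.

**Corollary (Critical Horizon).** *Fix $(F,n,\gamma,\underline\mu,\overline\mu)$. There exist $c,C>0$ such that, along any sequence with $N\to\infty$, $N\epsilon\to0$, $k_1/T\to0$ and $k_1\ge3N\log N$,*

$$\mathrm{Gap}(\boldsymbol K)\to0\ \text{ if }T\le cNk_1,\qquad\liminf\mathrm{Gap}(\boldsymbol K)>0\ \text{ if }T\ge CNk_1 .$$

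Finally, let $P$ be the *proportional strategy* $b_{j,t}=\epsilon k_{j,t}v_{j,t}$, which is not anchored.

**Theorem 4 (Equilibrium without an Anchor).** *For all $N$, $T$, $k_1$ and $0<\epsilon\le1/2$,*

$$\mathrm{Gap}(\boldsymbol P)\le C\Big(\frac1N+N\epsilon+\frac1{\epsilon T}\Big).$$

Both theorems are proved in Appendix B.5. We show that $N-1$ linear bidders together secure Lagrangian utility $(N-1)U_N$ up to a *total* error of $O(1/N)$, even if their multipliers differ. By (1), little more than $U_N$ is left for the deviating agent.

## 5 Discussion

*Discussion of assumptions.* The hitting time assumption of [2, Theorem 4.3] can be read in two ways.

If it is imposed under every deviation, then it cannot hold in symmetric markets above the threshold of Theorem 1 when $N\to\infty$, $N\epsilon\to0$ and $k_1/T\to0$. Indeed, Theorems 1 and 3 then force $\zeta\ge c-o(1)$ under hoarding.

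If it is imposed only when all agents follow $K$, then it does not suffice for the conclusion. Appendix C gives an instance in which it holds in this sense, along with the theorem's other hypotheses, and the Nash gap does not vanish.

*Design implications.* For a known horizon, $\boldsymbol K$ can be protected by an endowment that is $o(T)$ but at least a constant times $T/N$, subject to the other conditions of the Corollary. No fixed endowment protects it at all horizons. Variable step sizes, suggested in [2] to allow fixed endowments, leave the strategy anchored and so do not help against hoarding.

*Future work.* We determine the critical horizon only up to constant factors, and we do not know whether $e/(e-1)$ is the largest possible ratio. Our upper bounds use symmetry, and extending them to heterogeneous populations remains open.

## References

[1] S. R. Balseiro and Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science* 65(9), 2019.

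[2] D. Berriaud, E. Elokda, D. Jalota, E. Frazzoli, M. Pavone and F. Dörfler. To spend or to gain: Online learning in repeated karma auctions. *AAMAS*, 2025. arXiv:2403.04057.

[3] E. Elokda, S. Bolognani, A. Censi, F. Dörfler and E. Frazzoli. A self-contained karma economy for the dynamic allocation of common resources. arXiv:2207.00495, 2022.

[4] G. Fikioris, R. Kleinberg, Y. Kolumbus, Y. Mansour and É. Tardos. Robust temporal guarantees in budgeted sequential auctions. arXiv:2602.17916, 2026.

[5] G. Fikioris, B. Sivan and É. Tardos. Learning vs. optimizing bidders in budgeted auctions. arXiv:2604.08517, 2026.

[6] A. Gorokh, S. Banerjee and K. Iyer. The remarkable robustness of the repeated Fisher market. *EC*, 2021.

[7] M. O. Jackson and H. F. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica* 75(1), 2007.

[8] I. A. Kash, E. J. Friedman and J. Y. Halpern. Optimizing scrip systems: Crashes, altruists, hoarders, sybils and collusion. *Distributed Computing* 25, 2012. arXiv:1204.3494.

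[9] L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics* 10(4), 1960.

## A Related Work

*Equilibria and manipulation of pacing.* The closest work is [2], whose model and strategy we study. Its large-market argument comes from [1], as does the practice of evaluating a pacing bidder by its per-step Lagrangian. In [1], payments leave the system, so one bidder's savings do not reduce the income of the others.

Fikioris et al. [4] and Fikioris, Sivan and Tardos [5] bound the manipulability of a pacing controller that updates the bid scale additively, with exogenous budgets. Strategy $P$ is their controller with the target spending rate replaced by the karma gain and with initial scale $\epsilon k_1$. They also use potentials obtained by integrating a dual variable, as we do in Appendix B.5.

*Non-monetary mechanisms.* Kash, Friedman and Halpern [8] study hoarders in fixed-price scrip systems. Their hoarders form a fraction of the population and value scrip for its own sake. Ours is a single agent with ordinary preferences.

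The ideal utility benchmark is due to Gorokh, Banerjee and Iyer [6]. The $1-1/e$ gap between this benchmark and the first best for rare high valuations is a standard calculation. Theorem 2 shows that a hoarder can close this gap for itself. Deriving approximate equilibrium from individual guarantees that add up to the efficient total is an idea found in Jackson and Sonnenschein [7].

## B Proofs of the Main Theorems

### B.1 Proof of Lemma 1

A sum of independent Bernoulli$(\pi_l)$ variables is within total variation distance $\sum_l\pi_l^2$ of the Poisson law with the same mean [9]. Two Poisson laws are within the difference of their means.

We apply these facts to at most $N$ variables with $\pi_l\le1/M$. The error is then $O(1/N)$, even if one or two variables are omitted from the sum but kept in the mean. In particular,

$$\mathbb P_t(p_{1,t}>x)=\psi(s_t(x))+O(1/N). \tag{2}$$

Drop the index $t$. Let $d_j$ be the $\gamma$-th highest bid of the other agents in $j$'s auction, or zero if there is none. Then $u_j-z_j/a=(v_j-d_j/a)^+$, whose expectation is $\int_0^1\overline F(y)\,\mathbb P(d_j\le ay)\,dy$.

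For $\boldsymbol\pi\in[0,1/M]^{N-1}$, let $A$ be a sum of independent Bernoulli$(\pi_l)$ variables over $l\ne j$, and set

$$G_y(\boldsymbol\pi)=\overline F(y)\,\mathbb P(A<\gamma)+q\,\mathbb P(A>\gamma)+\frac{q\overline F(y)}{M}\,\mathbb P(A=\gamma).$$

When $\pi_l(y)=S_l(ay)/M$, the variable $A$ counts the other agents' bids above $ay$ in a given auction. The last two terms of $G_y$ then sum to $q\,\mathbb P(p_1>ay)$. Hence

$$\Lambda_j(a,R)=\int_0^RG_y(\boldsymbol\pi(y))\,dy. \tag{3}$$

The vector $\boldsymbol\pi^0(y)$ with all entries $\overline F(y)/M$ corresponds to everybody bidding $av$. In that case the allocation is efficient, no price is truncated, and net transfers have mean zero. Thus $\int_0^RG_y(\boldsymbol\pi^0(y))\,dy=U_N$.

Put $s(\boldsymbol\pi)=\overline F(y)/M+\sum_{l\ne j}\pi_l$, and let $A^l$ be $A$ without its $l$-th term. Since $q\varphi_\gamma(s)=(s/n)\varphi_{\gamma-1}(s)$, Poisson approximation gives

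$$\frac{\partial G_y}{\partial\pi_l}=-\overline F(y)\,\mathbb P(A^l=\gamma-1)+q\,\mathbb P(A^l=\gamma)+O(1/N)=\frac{s-\sigma(y)}{n}\,\varphi_{\gamma-1}(s)+O(1/N).$$

The main term is the derivative of $B(s(\boldsymbol\pi),\sigma(y))$ in $\pi_l$. We have $s(\boldsymbol\pi^0(y))=\sigma(y)$ and $s(\boldsymbol\pi(y))=s_t(ay)$. Integrating along the segment from $\boldsymbol\pi^0(y)$ to $\boldsymbol\pi(y)$, and then over $y$, proves the lemma. ∎

We also record that, for $s,\sigma\in[0,n]$,

$$n\ \ge\ B(s,\sigma)\ \ge\ c\max\{s,\sigma\}^{\gamma-1}(s-\sigma)^2\ \ge\ c\,|s-\sigma|^{\gamma+1}. \tag{4}$$

For the middle inequality, restrict the integral to the middle third of its range. There $r\ge\max\{s,\sigma\}/3$ and $|r-\sigma|\ge|s-\sigma|/3$.

### B.2 Controlling the Hoarder's Budget

**Lemma 2 (Drift).** *Let $X_t$ be determined by the history before step $t$, with $X_1=0$. Suppose $X_{t+1}-X_t\le\xi_t$, where $\xi_t$ is known after step $t$ and $|\xi_t|\le b$. Suppose also that, for some $\delta\ge0$, we have $\mathbb E_t\xi_t\le\delta$ whenever $X_t>b$. Then*

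$$\max_{t\le T}X_t\le2b+\delta T+2Y,$$

*where $Y\ge0$ satisfies $\mathbb EY\le2b\sqrt T$ and $\mathbb P(Y\ge y)\le2e^{-y^2/(2b^2T)}$.*

*Proof.* Let $Y_t=\sum_{r<t}(\xi_r-\mathbb E_r\xi_r)$ and $Y=\max_{t\le T}|Y_t|$. The bounds on $Y$ are Doob's $L^2$ inequality and the maximal Azuma–Hoeffding inequality. If $X_t>b$, let $r<t$ be the last time with $X_r\le b$. Then $X_{r+1}\le2b$ and $X_t-X_{r+1}\le\delta T+Y_t-Y_{r+1}$. ∎

**Lemma 3 (Solvency).** *For every $\eta\in(0,1)$ there is $C_\eta$ such that the following holds when $T\ge C_\eta N(N+\overline\mu k_1)$, agent $i$ follows $H$, and its opponents are $\overline\mu$-anchored.*

*(i) For $0\le x\le2a$, an opponent $j$ with $k_{j,t}>x$ has $S_{j,t}(x)\ge1/2$.*

*(ii) $\mathbb P(k_{i,t}<a\text{ for some }t\le T)\le\eta$.*

*(iii) For $R\in\{1,2\}$, we have $\ \mathcal U_i\ge\frac1T\sum_t\mathbb E\big[\mathbb 1\{k_{i,t}\ge a\}\,\Lambda_{i,t}(a,R)\big]-\eta$.*

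*Proof.* Both $a/k_1$ and $\overline\mu a$ are at most $1/(\eta C_\eta)$. We may therefore assume $a\le k_1/2$ and $\overline\mu a\le1/(4\overline\nu)\le1/4$.

(i) The opponent bids above $x$ whenever $v_{j,t}>2\overline\mu a$, which has probability at least $1/2$.

(ii) Fix $j\ne i$. We apply Lemma 2 with $X^j_t=k_{j,t}-k_{i,t}$, $b=a$ and $\xi_t=z_{i,t}-\min\{z_{j,t},a\}$. Suppose $X_t^j>a$. Then $k_{j,t}>a$, so $b_{j,t}\ge av_{j,t}$.

Conditionally on $i$ and $j$ being in different auctions, their competing bids $d_i$ and $d_j$ have the same law and are independent of their valuations. Moreover,

$$z_{i,t}\le d_i\mathbb 1\{d_i\le av_{i,t}\},\qquad\min\{z_{j,t},a\}\ge d_j\mathbb 1\{d_j<av_{j,t}\}.$$

Since $F$ has no atoms, the conditional mean of $\xi_t$ is at most zero.

If they are in the same auction and $v_{j,t}>\overline\mu a$, then $b_{j,t}>a\ge b_{i,t}$. Whenever $i$ wins, $j$ wins at the same price, so $\xi_t\le0$.

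We can thus take $\delta=a\overline\nu\,\overline\mu a/M$, which gives

$$\mathbb E\max_tX^j_t\le a\big(6\sqrt T+T\overline\nu\,\overline\mu a/M\big).$$

By conservation of karma, $\frac1N\sum_{j\ne i}X^j_t=k_1-k_{i,t}$. This exceeds $k_1/2$ if $k_{i,t}<a$. Each $\max_tX_t^j$ is nonnegative, so Markov's inequality bounds the probability in (ii) by

$$\frac{2a}{k_1}\Big(6\sqrt T+\frac{T\overline\nu\,\overline\mu a}{M}\Big)\le\frac{12}{\eta\sqrt{C_\eta}}+\frac{2n\overline\nu}{\eta^2C_\eta}.$$

This is at most $\eta$ for large $C_\eta$.

(iii) We have $\sum_t(g_t-z_{i,t})=k_{i,T+1}-k_1\le Nk_1=\eta aT$. Hence

$$\sum_tu_{i,t}\ge\sum_t\Big(u_{i,t}+\frac{g_t-z_{i,t}}a\Big)-\eta T.$$

Each summand on the right is nonnegative, because $z_{i,t}\le au_{i,t}$. Discard the steps with $k_{i,t}<a$, replace $g_t$ by $g_t^{[Ra]}$, and take expectations. ∎

### B.3 Proof of Theorem 1

Assume the conditions of Lemma 3, with $\eta$ to be chosen last. The constants in the first two steps do not depend on $\eta$. Let

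$$D_t=\int_0^2B(s_t(ay),\sigma(y))\,dy.$$

We show that, for large $N$ and some constant $c_0>0$,

$$\mathbb E_t[D_t+D_{t+1}]\ge c_0\quad\text{for all }t<T. \tag{5}$$

On $[0,n]$, the function $q\psi$ is at most $1$ and is $1$-Lipschitz. Define

$$\theta=\frac14\int_0^1q\psi(\sigma(y))\,dy\in(0,\tfrac14],\qquad\kappa=\frac12\int_{1-\theta}^1\sigma(y)\,dy>0,\qquad e_t=\int_0^1|s_t(ay)-\sigma(y)|\,dy.$$

If $e_t>\min\{\theta,\kappa\}$, then (4) and Jensen's inequality give $D_t\ge ce_t^{\gamma+1}$, and (5) follows. Assume now that $e_t\le\min\{\theta,\kappa\}$.

**The gain is of order $a$.** By (2), $\mathbb E_t[g_t^{[a]}/a]\ge3\theta-C/N$. Changing one agent's bid and auction affects at most two prices, so it changes $g_t^{[a]}/a$ by at most $2\gamma/N$. By the Efron–Stein inequality, the conditional variance of $g_t^{[a]}/a$ is at most $4\gamma^2/N$. Chebyshev's inequality then gives

$$\mathbb P_t(g_t<2\theta a)\le C/N .$$

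**Many budgets rise above $a$.** Since $s_t$ is nonincreasing,

$$s_t((1-\theta)a)\ge\int_{1-\theta}^1s_t(ay)\,dy\ge\kappa .$$

Bids never exceed budgets, so at least $\kappa M-1$ opponents hold more than $(1-\theta)a$. Each of them is alone in its auction, and pays nothing, with probability $(1-1/M)^{N-1}\ge e^{-2n}$. Each therefore holds more than $(1+\theta)a$ at step $t+1$ with probability at least $e^{-2n}-C/N$. By Lemma 3(i), for large $N$,

$$\mathbb E_t\big[s_{t+1}((1+\theta)a)\big]\ge\kappa e^{-2n}/4 .$$

On $[1,1+\theta]$ we have $\sigma=0$. So (4) gives $D_{t+1}\ge c\,\theta\,s_{t+1}((1+\theta)a)^{\gamma+1}$, and Jensen's inequality proves (5).

**Conclusion.** Summing (5) over disjoint pairs of steps gives $\frac1T\sum_t\mathbb ED_t\ge c_0/3$. Since $U_N+D_t\le1+2n$, Lemmas 1 and 3 yield

$$\mathcal U_i\ge U_N+c_0/3-(2+2n)\eta-C/N .$$

Take $\eta$ small and $N$ large. Finally, by (1), under any profile some agent has utility at most $U_N$. This gives the bound on the Nash gap. ∎

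### B.4 Proof of Theorem 2

Let $\ell=n^{1/3}$ and $\eta=q/(2\ell)$, and assume the conditions of Lemma 3. Since $V\le q$, we may assume $\mathcal U_i\le q$. Using $z_{i,t}\le au_{i,t}$,

$$\mathbb E\sum_tg_t\le Nk_1+\mathbb E\sum_tz_{i,t}\le\eta aT+qaT\le2qaT. \tag{6}$$

In (3), we have $G_y\ge\min\{\overline F(y),q\}-q\,\mathbb P(A=\gamma)$. Poisson approximation and Lemma 3 therefore give

$$\mathcal U_i\ge V-\frac qT\sum_t\mathbb EI_t-2\eta-\frac CN,\qquad\text{where } I_t=\int_0^1\varphi_\gamma(s_t(ay))\,dy. \tag{7}$$

**Prices above an upper budget quantile.** Let $h=\lceil\ell M\rceil$, which is at most $N-1$. Let $w_t$ be the $h$-th largest budget among the opponents, and let $W_t$ be the sum of their $h$ largest budgets. Then

$$W_t=\min_w\Big\{hw+\sum_{j\ne i}(k_{j,t}-w)^+\Big\},$$

with the minimum attained at $w_t$. For $0\le z\le k$ and $w\ge0$, we have $(k-z-w)^+\le(k-w)^+-(z-w)^+$. Choosing $w=w_t+g_t$ at step $t+1$ gives

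$$W_{t+1}\le W_t+hg_t-\sum_{j\ne i}(z_{j,t}-w_t)^+\le W_t+hg_t+a-\gamma\sum_m(p_{m,t}-w_t)^+ .$$

Sum over $t$, and use $W_1\le Nk_1\le aT$ together with (6). This yields

$$\frac1{aT}\sum_t\mathbb E(p_{1,t}-w_t)^+\le\frac{2+2qh}{\gamma M}\le\frac{2\ell}n+\frac CN. \tag{8}$$

**Bound on $I_t$.** We use $\varphi_\gamma(s)=(\gamma+1)\varphi_{\gamma+1}(s)/s$. Fix $x\in[0,a]$.

If $x<w_t$, then $s_t(x)\ge\ell/2$ by Lemma 3(i). Hence $\varphi_\gamma(s_t(x))\le2(\gamma+1)/\ell$.

If $x\ge w_t$, we use instead

$$\varphi_\gamma(s)\le1/\ell+\ell(\gamma+1)\psi(s).$$

This follows from $\varphi_\gamma(s)\le s$ when $s\le1/\ell$, and from the identity above otherwise.

Integrating over $x$ and applying (2),

$$I_t\le\frac{2(\gamma+1)}\ell+\frac{\ell(\gamma+1)}a\,\mathbb E_t(p_{1,t}-w_t)^++\frac CN .$$

By (8), $\frac1T\sum_t\mathbb EI_t\le4(\gamma+1)/\ell+C/N$. Substituting into (7) proves the theorem for large $N$. ∎

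### B.5 Proofs of Theorems 3 and 4

**Lemma 4 (Joint Guarantee of Linear Bidders).** *Suppose that at step $t$ each agent $j\ne i$ bids $a_jv_{j,t}$, where $a_j>0$ is determined by the history. Whatever agent $i$ does,*

$$\sum_{j\ne i}\Lambda_{j,t}(a_j,1)\ge(N-1)U_N-C/N .$$

*Proof.* For $j,l\ne i$, let

$$\rho_{jl}=1-\frac{\min\{a_j,a_l\}}{\max\{a_j,a_l\}},\qquad D_j=\int_0^1B(s_t(a_jy),\sigma(y))\,dy.$$

The density bound gives $|\overline F(x/a_j)-\overline F(x/a_l)|\le\overline\nu\rho_{jl}$ for all $x\ge0$. By Lemma 1,

$$\Lambda_{j,t}(a_j,1)\ge U_N+D_j-\frac C{N^2}\Big(1+\sum_{l\ne i}\rho_{jl}\Big). \tag{9}$$

We claim that $D_j+D_l\ge c\rho_{jl}^2$. Assume $a_j\le a_l$ and put $r=\max\{a_j/a_l,1/2\}$, so that $1-r\ge\rho_{jl}/2$. As $s_t$ is nonincreasing and $a_lr\ge a_j$,

$$0\le\sigma(ry)-\sigma(y)\le\big|\sigma(ry)-s_t(a_lry)\big|+\big|s_t(a_jy)-\sigma(y)\big| .$$

Choose $y_0$ with $F(y_0)=1/2$. On $[0,y_0]$ we have $\sigma\ge n/2$, so (4) gives $B(s,\sigma)\ge c(s-\sigma)^2$ there. Square the last display, integrate over $[0,y_0]$, and use $r\ge1/2$ and the Cauchy–Schwarz inequality. This gives

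$$D_j+D_l\ge c\Big(\int_0^{y_0}\big(F(y)-F(ry)\big)\,dy\Big)^2 .$$

The integral equals $\mathbb E\min\{v/r-v,\,(y_0-v)^+\}$, which is at least $(1-r)\,\mathbb E\min\{v,(y_0-v)^+\}$. The last expectation is a positive constant, so the claim follows.

Now sum (9) over $j$, using $\sum_jD_j\ge\frac1{2N}\sum_{j,l}(D_j+D_l)$:

$$\sum_{j\ne i}\Lambda_{j,t}(a_j,1)\ge(N-1)U_N-\frac CN+\sum_{j,l\ne i}\Big(\frac{c\rho_{jl}^2}{2N}-\frac{C\rho_{jl}}{N^2}\Big).$$

Each term of the last sum is at least $-C^2/(2cN^3)$, and there are fewer than $N^2$ terms. ∎

**From Lemma 4 to the Nash gap.** Consider a symmetric profile and any strategy of agent $i$. Suppose the opponents bid $a_{j,t}v_{j,t}$ at all steps $t<\tau$, where the event $\{t<\tau\}$ is determined by the history before step $t$. Let $\zeta=\mathbb E[(T+1-\tau)^+]/T$ and

$$\xi_{j,t}=\frac{g_t^{[a_{j,t}]}-z_{j,t}}{a_{j,t}}\in[-1,1].$$

Note that $k_{j,t+1}\ge k_{j,t}+a_{j,t}\xi_{j,t}$. Suppose that on every path $\sum_{t\le T,\,t<\tau}\sum_{j\ne i}\xi_{j,t}\le\Xi$, for some number $\Xi\ge0$.

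For $t<\tau$, Lemma 4 states that

$$\sum_{j\ne i}\mathbb E_tu_{j,t}\ge(N-1)U_N-C/N-\sum_{j\ne i}\mathbb E_t\xi_{j,t}. \tag{10}$$

Subtract (10) from (1), sum over $t<\tau$, and use $u_{i,t}\le1$ at the remaining steps. This gives

$$\mathcal U_i\le U_N+C/N+\Xi/T+\zeta. \tag{11}$$

If $i$ does not deviate, all agents have the same expected utility. Summing (10) and dividing by $(N-1)T$ then gives

$$\mathcal U_i\ge U_N-C/N-\Xi/T-\zeta. \tag{12}$$

**Proof of Theorem 4.** Here $a_{j,t}=\epsilon k_{j,t}>0$ and $\tau=\infty$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\xi_{j,t}\le\frac1\epsilon\log\frac{k_{j,t+1}}{k_{j,t}}+\epsilon .$$

By $\log x\le x-1$ and conservation of karma, $\sum_{j\ne i}\log(k_{j,T+1}/k_1)\le1$. We may thus take $\Xi=1/\epsilon+NT\epsilon$ in (11) and (12). ∎

**Proof of Theorem 3.** Let $b=1/\underline\mu$ and let $\tau$ be as in Section 4.3. Before $\tau$, we have $a_{j,t}=1/\mu(k_{j,t})\le b$.

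The function $\Phi(k)=\int_{k_1}^k\mu(x)\,dx$ is increasing and concave, and its derivative is $\epsilon$-Lipschitz. Hence

$$\xi_{j,t}\le\Phi(k_{j,t+1})-\Phi(k_{j,t})+\epsilon b^2/2 .$$

By concavity and conservation of karma, at every step

$$\sum_{j\ne i}\Phi(k_{j,t})\le\mu_1\sum_{j\ne i}(k_{j,t}-k_1)\le\overline\mu k_1.$$

We may thus take $\Xi=\overline\mu k_1+NT\epsilon b^2/2$, and (11) is the first claim.

For the second claim, it suffices to show that $\mathbb P(\tau\le T)\le2N^2e^{-k_1/N}$ under every strategy of $i$. We may assume $k_1\ge12b$, since otherwise the claimed bound exceeds $1$ for large $C$.

For opponents $j$ and $l$, let $X_t=k_{l,t}-k_{j,t}$, stopped at $\tau$. Before $\tau$, its increments $z_{j,t}-z_{l,t}$ lie in $[-b,b]$. If $X_t>0$, then $a_{l,t}\ge a_{j,t}$. As in Lemma 3, the increment then has nonpositive mean conditionally on $j$ and $l$ being in different auctions. So Lemma 2 applies with $\delta=b/M$.

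Every positive price is at most some opponent's bid, so $g_t\le b$ and $k_{i,t}\le k_1+bT$. The opponents' mean budget is therefore always at least $k_1-bT/(N-1)$. If $\tau\le T$, some pair has $X_\tau\ge k_1-bT/(N-1)-b$. For that pair,

$$2Y\ge k_1-3b-bT\Big(\frac1{N-1}+\frac1M\Big)\ge\frac{k_1}2,$$

provided $T\le cNk_1$ with $c$ small. By Lemma 2, this event has probability at most $2e^{-k_1^2/(32b^2T)}$, which is at most $2e^{-k_1/N}$ for small $c$. A union bound over pairs completes the proof. ∎

## C Proof of the Supplementary Result

For a multiplier profile $\boldsymbol\mu$, let $Z_j(\boldsymbol\mu)$ be the expected payment of agent $j$ when each agent $l$ bids $v_l/\mu_l$. Let $L_j=Z_j-\frac1N\sum_lZ_l$ be its expected karma loss.

**Proposition (Stability under Compliance).** *Let $\gamma=1$, $n=2$ and $\mu_1=1$, let $F$ be uniform on $[0,1]$, and let $[\underline\mu,\overline\mu]=[1-w,1+w]$. There are constants $w\in(0,1/2)$ and $\lambda,c>0$ such that, for large $N$:*

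*(i) For all $\boldsymbol\mu,\boldsymbol\mu'\in[\underline\mu,\overline\mu]^N$ with coordinate sum $N$,*

$$(\boldsymbol\mu-\boldsymbol\mu')^\top\big(\boldsymbol L(\boldsymbol\mu)-\boldsymbol L(\boldsymbol\mu')\big)\le-\lambda\|\boldsymbol\mu-\boldsymbol\mu'\|_2^2 .$$

*(ii) Let $\epsilon\le w/8$ and $k_1\ge w/\epsilon+2$. Under $\boldsymbol K$, with probability at least $1-2NTe^{-c/\epsilon}$, all multipliers stay in $[\underline\mu,\overline\mu]$ and all budgets stay above $1/\underline\mu$ until step $T$.*

*Proof.* We have $Z_j=\mathbb E[d_j(1-\mu_jd_j)^+]$. Put

$$Q_{jl}(x)=\prod_{r\ne j,l}\Big(1-\frac{(1-\mu_rx)^+}{M}\Big),\qquad x_{jl}=\frac1{\max\{\mu_j,\mu_l\}}.$$

Differentiating under the expectation gives the Jacobian $J$ of $\boldsymbol Z$:

$$J_{jj}=-\sum_{l\ne j}\frac{\mu_l}M\int_0^{x_{jl}}x^2Q_{jl}(x)\,dx,\qquad J_{jl}=-\frac1M\int_0^{x_{jl}}x(1-2\mu_jx)\,Q_{jl}(x)\,dx .$$

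At $\boldsymbol\mu=\boldsymbol1$, the matrix $J$ acts on zero-sum vectors as multiplication by $-\lambda_0$, where $\lambda_0=J_{12}-J_{11}$. Since $Q_{jl}\ge e^{-2n}$ and $|J_{12}|\le1/M$, the number $\lambda_0$ is bounded below by a positive constant for large $N$.

On the box $[\underline\mu,\overline\mu]^N$, diagonal entries differ from their values at $\boldsymbol1$ by $O(w)$, and off-diagonal entries by $O(w/N)$. All absolute row and column sums of $J(\boldsymbol\mu)-J(\boldsymbol1)$ are therefore $O(w)$, and so is its spectral norm. Since $\boldsymbol L-\boldsymbol Z$ is a multiple of $\boldsymbol 1$, this proves (i) for small $w$.

The row sum bound also gives $L_j(\boldsymbol\mu)=-\lambda_0(\mu_j-1)+O(w^2)$ for profiles in the box with sum $N$. Under $\boldsymbol K$ this sum is preserved. While the multipliers are in the box, all budgets are at least $2>1/\underline\mu$.

Before the first exit from the box, $\mu_{j,t}$ thus moves by at most $2\epsilon$ per step. For small $w$, it has drift at most $-\epsilon\lambda_0w/4$ whenever $\mu_{j,t}>1+w/2$. During such an excursion, $\exp(c'\mu_{j,t}/\epsilon)$ is a supermartingale for a small constant $c'>0$.

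An excursion starts at most at $1+3w/4$, so it passes $1+w$ with probability at most $e^{-c'w/(4\epsilon)}$. The lower boundary is treated in the same way. A union bound over agents, starting times and the two boundaries proves (ii). ∎

Now take $\epsilon=N^{-2}$, $k_1=N^2$ and $T=N^4$, with $N$ even and tending to infinity. The stationary profile $\boldsymbol1$ is interior, $M\gamma/N$ is constant, and the vectors of matching probabilities have norm $\sqrt{N-1}/M\to0$. Moreover,

$$N\epsilon\to0,\qquad\epsilon^{3/2}T\to\infty,\qquad k_1/T\to0,\qquad k_1>(\overline\mu-\mu_1)/\epsilon+1/\underline\mu .$$

Together with the Proposition, these are the hypotheses of [2, Theorem 4.3], with the hitting time condition evaluated under $\boldsymbol K$. Yet $T/\big(N(N+\overline\mu k_1)\big)\to\infty$, so Theorem 1 gives $\liminf\mathrm{Gap}(\boldsymbol K)>0$.
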